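# A Short Proof of the Approximation Guarantee for Connected Submodular Function Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of choosing $K$ nodes of a connected graph that induce a connected subgraph and maximize a monotone submodular function $f$. The function is integer-valued, vanishes on the empty set, and is additive on sets at least $h$ hops apart. Wang et al. obtained the approximation ratio $\frac{1-1/e}{2h+2}$ by combining two algorithms, a graph decomposition, and an approximation algorithm for the Quota Steiner Tree problem. We give a short, self-contained proof that needs neither their case distinction, the decomposition, nor that subroutine. It yields the slightly better ratio $\frac{1-1/e}{2h+1}$ for all $h\ge 1$ and all $K$. The main tool is a tree in which every edge is paid for by the nodes that precede it, so that the tree can simply be cut off to meet the budget.**

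***Index Terms*—Submodular function maximization, connectivity constraint, prize-collecting trees, approximation algorithms.**

## I. Introduction

This paper concerns the maximization of a submodular function over connected sets of $K$ nodes. A typical instance is the deployment of $K$ UAVs (Unmanned Aerial Vehicles) as base stations. The nodes are hovering locations, the edges are feasible radio links, and $f(S)$ counts the users served from the locations in $S$. An additional UAV helps less when many are already deployed, so $f$ is submodular. Distant UAVs share no users, so $f$ is additive on sets that are at least $h$ hops apart, for a small integer $h$.

Under this additivity assumption, Wang et al. [1] proved that the problem has a $\frac{1-1/e}{2h+2}$-approximation algorithm, where $e$ is the base of the natural logarithm. Their proof depends on the diameter $D$ of a spanning tree of an optimal solution. For $D\le 4h+4$, it uses enumeration and a greedy search. For larger $D$, it assigns greedy profits to the nodes, decomposes a profitable tree into $2h+2$ subtrees of about $K/2$ edges, and invokes the primal-dual algorithm for the Quota Steiner Tree (QST) problem [4], [5].

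### A. Novelty

We keep only the greedy profits, which are due to Khuller et al. [2]. Treat the suitably scaled profits as money, and charge one unit for each edge. Call a tree *self-financing* if it can be grown node by node without running into debt. Until such a tree has collected $K$ units, it can have bought at most $K-1$ edges. Stopping at the moment it reaches $K$ units therefore gives a feasible solution with a known profit, and there is nothing to decompose or round.

We compute a self-financing tree whose final balance is at least that of any walk. The computation uses three reductions, adapted from an algorithm of Dezfuli et al. [6] for rooted prize-collecting walks. Our observation is that an undirected, uniform version of these reductions preserves the self-financing property.

### B. Contributions

For the problem defined in Section II, we prove the ratio $\frac{1-1/e}{2h+1}$ with a single algorithm (Theorem 1). This implies the main theorem of [1], with no increase in the bound on the running time. The whole proof consists of two lemmas and a binary search, and it uses no outside result.

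Section II fixes the notation, Section III constructs self-financing trees, and Section IV proves the main theorem. Section V, which the main theorem does not use, recovers the diameter-dependent ratio of [1]. We do not reprove the further refinements in [1] for $h=2$ and $K\le 19$. Section VI discusses earlier work, and Section VII concludes.

## II. Preliminaries

### A. System Model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. Let $f:2^V\to\mathbb Z^{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$. One evaluation of $f$ takes time $T_f$. We write $f(v\mid U)=f(U\cup\{v\})-f(U)$. Submodularity gives, for all $A,U\subseteq V$,

$$f(A\cup U)-f(U)\le\sum_{v\in A}f(v\mid U).\tag{1}$$

### B. Partial Additivity

As in [1], an integer $h\ge1$ is given such that $f(A\cup B)=f(A)+f(B)$ whenever every node of $A$ is at least $h$ hops from every node of $B$.

### C. Problem Definition

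Given an integer $K$ with $1\le K\le n$, the *connected submodular function maximization problem* asks for a set $S$ of $K$ nodes that maximizes $f(S)$, subject to $G[S]$ being connected. Fix an optimal solution $S^*$, and let $OPT=f(S^*)$.

It suffices to find a nonempty connected set of *at most* $K$ nodes. Such a set can be enlarged by adding neighbors, which does not decrease $f$.

## III. Self-Financing Trees

### A. Basic Idea

Let $H$ be a nonempty simple undirected graph with edge costs $c\ge0$ and node weights $w\ge0$. For a walk or tree $X$, let $w(X)$ be the total weight of its distinct nodes, and let $c(X)$ be the total cost of its edges, counted with multiplicity. Put
$$\operatorname{net}(X)=w(X)-c(X).$$
A single node counts both as a walk and as a tree.

An *ordered tree* is a sequence of distinct nodes $v_1,\dots,v_m$, together with an edge $a_i$ from an earlier node to $v_i$ for each $i\ge2$. It is *self-financing* if

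$$\sum_{j=2}^{i}c(a_j)\le\sum_{j=1}^{i-1}w(v_j)\qquad\text{for }2\le i\le m.\tag{2}$$

In words, we start with $w(v_1)$, and at step $i$ we first pay $c(a_i)$ and then collect $w(v_i)$. Condition (2) says that the balance is never negative. The final balance is the net value of the tree.

An edge of cost zero or a node of weight zero is easy to remove. If there is neither, we create one by lowering all costs and weights equally. This does not affect (2), because its two sides have the same number of terms.

### B. Algorithm

In Algorithm 1, loops are discarded, and among parallel edges only a cheapest one is kept.

> **Algorithm 1** `Grow`$(H,c,w)$
>
> If $H$ has one node, return it. Otherwise, apply the first rule that fits.
>
> 1. **Contract.** *Some edge $xy$ has cost zero.* Contract it into a node of weight $w(x)+w(y)$, and recurse. If the returned tree contains the new node, replace that node by $x$ and $y$ in succession, joined by the edge $xy$. Put first the one through which the tree enters (either one, if the tree starts there). Return the result.
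>
> 2. **Bypass.** *Some node $z$ has weight zero.* Delete $z$, join each two of its neighbors $x,y$ by a *shortcut* of cost $c(xz)+c(zy)$, and recurse. In the returned tree, replace the first step along a shortcut, say from $x$ to $y$, by two steps along $xz$ and $zy$. Replace every later step along a shortcut, say from $x'$ to $y'$, by a step along $zy'$. Return the result.
>
> 3. **Subtract.** Let $\varepsilon>0$ be the smallest of all edge costs and node weights. Subtract $\varepsilon$ from each of them, recurse, and return the same ordered tree.

### C. Algorithm Analysis

**Lemma 1.** *On a graph with $n$ nodes, Algorithm 1 performs $O(n^3)$ operations. It returns a self-financing tree $T$ such that $\operatorname{net}(T)\ge\operatorname{net}(W)$ for every walk $W$ in $H$.*

*Proof:* Rules 1 and 2 reduce the number of nodes, and Rule 3 is always followed by one of them. Hence there are fewer than $2n$ calls, each with $O(n^2)$ operations.

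We prove the remaining claim by induction on the recursion depth. It is clear for one node. Otherwise, let $T'$ be the tree returned by the recursive call, and let $\operatorname{net}'$ denote net values in the reduced instance. By induction, $T'$ is self-financing there, and no walk there has a larger net value. Fix a walk $W$ in $H$.

*Rule 1.* The tree $T$ makes the same payments as $T'$, apart from a possible payment of zero. If $T'$ collects $w(x)+w(y)$, then $T$ collects both amounts before paying for any later edge of $T'$. So $T$ is self-financing, and $\operatorname{net}(T)=\operatorname{net}'(T')$. The contraction maps $W$ to a walk of no smaller weight and no larger cost. Thus $\operatorname{net}(W)\le\operatorname{net}'(T')=\operatorname{net}(T)$.

*Rule 2.* The first shortcut, if there is one, is now paid for in two installments with the same total. Later shortcuts become no more expensive. So $T$ is self-financing, and $\operatorname{net}(T)\ge\operatorname{net}'(T')\ge0$. If $W$ is the single node $z$, its net value is zero and we are done. Otherwise, drop $z$ from the ends of $W$, and replace each passage $x,z,y$ by the edge $xy$, or by just $x$ if $x=y$. This gives a walk in the reduced graph of the same weight and no larger cost. Thus $\operatorname{net}(W)\le\operatorname{net}'(T')\le\operatorname{net}(T)$.

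*Rule 3.* Restoring $\varepsilon$ adds $(i-1)\varepsilon$ to both sides of (2), so $T$ is self-financing. A tree has exactly one more node than it has edges, and a walk has at most one more distinct node than it has edges. Therefore
$$\operatorname{net}(W)\le\operatorname{net}'(W)+\varepsilon\le\operatorname{net}'(T')+\varepsilon=\operatorname{net}(T).\qquad\blacksquare$$

## IV. Approximation Algorithm

### A. Basic Idea

Order the nodes greedily as $u_1,\dots,u_n$. That is, with $U_i=\{u_1,\dots,u_i\}$ and $U_0=\emptyset$, the node $u_i$ maximizes $f(v\mid U_{i-1})$ over $v\in V\setminus U_{i-1}$. Define its *profit* as $p(u_i)=f(u_i\mid U_{i-1})$, a nonnegative integer. For a set or walk $X$, let $p(X)$ be the total profit of its distinct nodes.

We will see that some walk with at most $2hK$ edges has profit at least $(1-1/e)OPT$. Scale the profits so that this walk collects $(2h+1)K$ units. Its net value is then at least $K$, so the tree of Lemma 1 collects at least $K$ units. The first $K$ units are a $\frac1{2h+1}$ fraction of what the walk collects. A binary search finds the scale.

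### B. Algorithm

> **Algorithm 2**
>
> 1. Compute the profits $p$. Let $S$ consist of any one node, and set $lb=0$ and $ub=f(V)+1$.
> 2. While $ub-lb>1$:
>    - Set $q=\lfloor(lb+ub)/2\rfloor$. Give each edge the cost $c=1$ and each node the weight $w(v)=(2h+1)K\,p(v)/q$.
>    - Compute $T=$ `Grow`$(G,c,w)$.
>    - If $w(T)\ge K$, let $S$ be the shortest prefix of $T$ with weight at least $K$, and set $lb=q$. Otherwise, set $ub=q$.
> 3. Add neighbors to $S$ until $|S|=K$, and return $S$.

### C. Algorithm Analysis

The next lemma is the neighborhood argument of Khuller et al. [2], which Xu et al. [3] used for general $h$. It rests on the classical analysis of the greedy algorithm [7]. We prove it in full.

**Lemma 2.** *(i) For every $S\subseteq V$, we have $f(S)\ge p(S)$, with equality when $S$ is one of the sets $U_i$.*

*(ii) $G$ contains a walk $W$ with at most $2hK$ edges and $p(W)\ge(1-1/e)OPT$.*

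*Proof:* (i) Telescoping and submodularity give
$$f(S)=\sum_{u_i\in S}f(u_i\mid S\cap U_{i-1})\ge\sum_{u_i\in S}f(u_i\mid U_{i-1})=p(S).$$
The two sums coincide when $S$ is a prefix of the greedy order.

(ii) Let $N\supseteq S^*$ be the set of nodes within $h-1$ hops of $S^*$. Let $x_1,\dots,x_K$ be the first $K$ nodes of $N$ in the greedy order, and put $P_j=p(x_1)+\dots+p(x_j)$, with $P_0=0$.

Fix $j\ge1$. Let $U$ be the set of all nodes that precede $x_j$, and let $B=U\setminus N$. By (i), $f(U)=P_{j-1}+p(B)$. By monotonicity, partial additivity, and (i),
$$f(S^*\cup U)\ge f(S^*\cup B)=OPT+f(B)\ge OPT+p(B).$$
Subtracting $f(U)$, and then using (1) and the greedy choice of $x_j$, we obtain
$$OPT-P_{j-1}\le f(S^*\cup U)-f(U)\le K\,p(x_j).$$
Hence $OPT-P_j\le(1-1/K)(OPT-P_{j-1})$ for every $j$, and so $P_K\ge(1-1/e)OPT$.

Join each $x_j$ to $S^*$ by a path of at most $h-1$ edges. Together with $G[S^*]$, these paths form a connected subgraph with at most $K+(h-1)K=hK$ nodes. Take $W$ to be a depth-first traversal of a spanning tree of this subgraph. ∎

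**Theorem 1.** *Let $G$ be connected, $1\le K\le n$, and $h\ge1$. Let $f:2^V\to\mathbb Z^{\ge0}$ be monotone, submodular, and additive on sets at least $h$ hops apart, with $f(\emptyset)=0$. Algorithm 2 returns a connected set $S$ of $K$ nodes with*
$$f(S)\ge\frac{1-1/e}{2h+1}\,OPT\ge\frac{1-1/e}{2h+2}\,OPT,$$
*using $O\big(n^2T_f+n^3\log(f(V)+2)\big)$ operations.*

*Proof:* Let $W$ be the walk of Lemma 2, and let $P=p(W)$. We show that Step 2 maintains the following invariant:
$$G[S]\text{ is connected},\qquad |S|\le K,\qquad p(S)\ge\frac{lb}{2h+1},\qquad ub>P.$$
It holds initially, because $P\le p(V)=f(V)$. Consider an iteration, and note that $q\ge1$.

If $w(T)\ge K$, the new set $S=\{v_1,\dots,v_i\}$ is connected, being a prefix of an ordered tree. Every edge costs one, so (2) and the minimality of $i$ give
$$i-1\le w(v_1)+\dots+w(v_{i-1})<K.$$
Thus $|S|\le K$. Moreover, $w(S)\ge K$ means that $p(S)\ge q/(2h+1)$.

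If $w(T)<K$, Lemma 1 gives
$$K>w(T)\ge\operatorname{net}(T)\ge\operatorname{net}(W)\ge(2h+1)K\frac Pq-2hK,$$
and hence $q>P$. The invariant is preserved in both cases.

When the loop ends, $lb=ub-1\ge P$, since $P$ is an integer. Step 3 keeps $S$ connected and does not decrease $p(S)$. By Lemma 2,
$$f(S)\ge p(S)\ge\frac{P}{2h+1}\ge\frac{1-1/e}{2h+1}\,OPT.$$

The profits take $O(n^2)$ evaluations of $f$, and Algorithm 1 is run $O(\log(f(V)+2))$ times. Within a run, all numbers are integer multiples of $1/q$, and each call at most doubles the largest one. They therefore have polynomial bit length. ∎

## V. Better Approximation Ratio With a Small Diameter

Theorem 1 of [1] also gives the ratio $\frac{1-1/e}{\lceil D/2\rceil}$, which exceeds ours when $D$ is small. This supplement has a short independent proof. It uses the scheme of Vandin et al. [8] and of Hochbaum and Rao [9], which selects nodes greedily around a guessed center.

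**Proposition 1.** *In the setting of Section II, suppose that $G[S^*]$ has a spanning tree $T^*$ of diameter $D\ge1$. A solution of value at least $\frac{1-1/e}{\lceil D/2\rceil}OPT$ can be found in polynomial time, without knowing $D$.*

*Proof:* For each node $u$ and each $r\in\{1,\dots,K-1\}$, start from $\{u\}$ and make $t=\lfloor(K-1)/r\rfloor$ greedy choices among the nodes within $r$ hops of $u$, allowing repeats. Joining the chosen nodes to $u$ by shortest paths gives a connected set of at most $1+tr\le K$ nodes. Return the best among these sets and all pairs of adjacent nodes.

Consider $r=\lceil D/2\rceil$ and a center $u$ of $T^*$. The other $K-1$ nodes of $S^*$ are all eligible. By (1), each choice closes at least a $\frac1{K-1}$ fraction of the gap to $OPT$. The resulting value is therefore at least $\gamma\,OPT$, where $\gamma=1-(1-\frac1{K-1})^t$.

- If $r=1$, then $t=K-1$ and $\gamma\ge1-1/e$.
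- If $t=1$, then $K-1\le2r-1\le D\le K-1$. So $T^*$ is a path on $2r$ nodes and splits into $r$ adjacent pairs. One of them has value at least $OPT/r$.
- If $r,t\ge2$, Bernoulli's inequality gives $\gamma\ge\frac{t}{K-2+t}$. Also, $K-2+t\le tr+r+t-2\le\frac32tr$, because $K\le(t+1)r$ and $(t-2)(r-2)\ge0$. Hence $\gamma\ge\frac2{3r}>\frac{1-1/e}{r}$. ∎

## VI. Related Work

Khuller et al. [2] introduced the combination of greedy profits, QST, and tree decomposition. They obtained the ratio $\frac{1-1/e}{12}$ for the budgeted connected dominating set problem, in which $h=3$. Lamprou et al. [10] improved it to $\frac{1-e^{-7/8}}{11}$. For general $h$, Xu et al. [3] obtained $\frac{1-1/e}{2h+3}$, and Wang et al. [1] obtained $\frac{1-1/e}{2h+2}$. All of these results rely on a QST algorithm. For $h=3$, Theorem 1 gives $\frac{1-1/e}{7}$. Without partial additivity, the known ratios are not constant; see Cervenjak et al. [11] for recent bounds.

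The closest predecessor of Lemma 1 is the algorithm of Dezfuli et al. [6]. It subtracts node-dependent amounts from rewards and incoming arc costs, bypasses nodes of zero reward, and contracts cycles of zero cost. Its output is a rooted tree whose prize-collecting cost is at most that of any collection of rooted walks. The comparison of a computed tree with the best path goes back to Chaudhuri et al. [12]. Subtracting the same amount everywhere, as in Rule 3, corresponds to the uniform dual growth of Goemans and Williamson [13]. What we add is the invariant (2) and its use to enforce the budget.

Garg [4] and Paul et al. [14] also extract a tree of prescribed size or cost from a prize-collecting computation. They do so by locating a threshold parameter, resolving ties at that threshold, pruning, and running a recursive picking routine. Breen et al. [15] give a detailed account. In our proof, taking a prefix of a self-financing tree replaces these steps.

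## VII. Conclusion

We gave a self-contained proof that connected submodular function maximization has a $\frac{1-1/e}{2h+1}$-approximation algorithm when the objective is integer-valued, monotone, and additive on sets at least $h$ hops apart. In particular, this proves the ratio $\frac{1-1/e}{2h+2}$ of [1]. The greedy profits supply a short walk of large profit, Lemma 1 finds a self-financing tree that is at least as good, and a prefix of that tree is the solution.
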